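# Learning Monotone DNF in Deterministic Polynomial Time with Membership Queries, to Inverse-Polylogarithmic Error Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known polynomial-time algorithms for learning DNF with membership queries under the uniform distribution are randomized. We remove all randomness for several classes of $s$-term DNF on $n$ variables, at any error $\epsilon\ge(\log ns)^{-a}$ with $a$ an arbitrary constant. Our main result is a deterministic polynomial-time algorithm for monotone DNF. Its hypothesis consists of terms of the target, and it is attribute efficient when $\epsilon\ge(\log 2s)^{-a}$. A second deterministic polynomial-time algorithm uses a fixed set of queries. It learns DNF that also have a CNF of size $s$, DNF in which each variable occurs polylogarithmically often, and DNF in which each input satisfies at most polylogarithmically many terms. We do not derandomize the learning of unrestricted DNF, which would require explicit polynomial-size hitting sets for dense CNF.

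**Keywords:** Derandomization; Membership Queries; Disjunctive Normal Form; Uniform Distribution; Attribute Efficiency.

## 1 Introduction

Valiant [22] showed that monotone DNF can be learned from random examples and membership queries. Jackson [11] dropped monotonicity for the uniform distribution. Under that distribution a learner can generate its own examples, so its resources are time, queries and random bits. Bshouty, Jackson and Tamon [5] studied all three. They pointed out that the deterministic algorithm of Kushilevitz and Mansour [13] needs a polynomial bound on the Fourier $L_1$-norm, and that DNF expressions have no such bound. They therefore aimed to reduce the number of random bits.

The Fourier obstacle is already present for monotone read-once DNF. Approximating such a formula within $\epsilon$ can require $n^{\Omega(\log(1/\epsilon))}$ parities [7]. To our knowledge, the fastest deterministic learner for monotone DNF runs Valiant's algorithm on all outputs of a pseudorandom generator for DNF [6, 21]. For polynomial-size targets this takes time $n^{\tilde O(\log n)}$, even at constant error.

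We obtain polynomial time with no random bits. For every constant $a$, monotone $s$-term DNF can be learned deterministically to error $\epsilon$ in time
$$\mathrm{poly}(n,s)\cdot 2^{O(\epsilon^{-1/a})}.$$
This is polynomial when $\epsilon\ge(\log ns)^{-a}$. The hypothesis is a subformula of the target. For a fixed number of relevant variables, the number of queries grows only logarithmically with $n$.

The key subprogram applies to arbitrary DNF. Given a DNF $h$, it lists points among which every unknown small DNF $f$ with $\Pr[f\wedge\neg h]>\epsilon$ has a positive counterexample. It uses an explicit sample on which no small DNF is noticeably underrepresented. This property survives every translation of the sample. We can therefore use our knowledge of $h$ to find a translate on which $h$ is not overrepresented.

The same kind of sample gives a nonadaptive learner with the same time bound. It handles DNF that also have a small CNF (the class studied by Bshouty [4]), DNF of polylogarithmic read, and DNF whose inputs satisfy polylogarithmically many terms on average. The first and last of these classes contain the decision trees learned in [13]. For bounded read, the generator of [20] has polynomial size when both read and error are constant.

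Several ingredients come from earlier work. The closest is Gheorghiu's randomized agnostic learner [7], which is polynomial in the same range of $\epsilon$. Querying a Cartesian grid and predicting one block at a time, as we do in Section 6, is its central idea. Coloring variables and discarding badly colored terms goes back to Luby and Veličković [15]. Multiplying small objects found by exhaustive search is the method of Naor, Schulman and Srinivasan [17]. Our search for a translate follows Servedio and Tan's [19] combination of iterated restrictions [1] with approximate counting. They use the superpolynomial counter of [8], which we replace by Lemma 7(d).

Sections 2 and 3 collect notation and published results. Section 4 solves the counterexample problem, and Section 5 applies the solution to monotone DNF. Section 6 gives the nonadaptive learner. Sections 7 and 8 discuss what remains open.

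## 2 Definitions and Notation

Boolean functions take values in $\{0,1\}$, logarithms are base 2, and $n,s\ge2$. A *term* $T$ is a conjunction of literals on a set $\mathrm{var}(T)$ of distinct variables. Its *width* is $|T|=|\mathrm{var}(T)|$. A *$k$-DNF* is a disjunction of any number of terms of width at most $k$. A *subformula* of a DNF is obtained by deleting terms. A DNF is *monotone* if no literal is negated. Its *read* is the largest number of terms containing any one variable. Its *weight* is $\sum_T2^{-|T|}$, the expected number of terms that a uniform input satisfies.

A *sample* $X$ is a finite list of points, possibly with repetitions. Subsets of $X$ and functions on $X$ refer to positions in the list. We write $X(g)$ for the mean of $g$ on $X$, and $U(g)$ for its mean on the whole cube. The sample *$\delta$-fools* $g$ if $|X(g)-U(g)|\le\delta$. The translate of $X$ by $v$ is $X\oplus v$, and $X\oplus X'$ is the list of all pairwise sums.

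Let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. A sample is *$\lambda$-biased* if $|X(\chi_A)|\le\lambda$ for all $A\ne\emptyset$. Such a sample $\lambda$-fools every term, since a term has Fourier $L_1$-norm one.

A *deterministic learner* receives $n$, a size bound $s$, an error $\epsilon\in(0,1)$, and a membership oracle $MEM(f)$. It has no coins and no random examples. It must output a hypothesis $h$ with $\Pr_x[h(x)\neq f(x)]\le\epsilon$ for uniform $x$. Our time bounds also cover evaluation of $h$. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on the fixed exponents $a$ and $d$.

## 3 Background Theorems

**Lemma 1 (Lovett, Wu and Zhang [14])** *There is a constant $C_0$ such that, for all $k\ge1$ and $0<\eta<1$, every $k$-DNF $g$ has a subformula $g'$ with at most $(2+k^{-1}\log(1/\eta))^{C_0k}$ terms and $U(g\wedge\neg g')\le\eta$.*

The next lemma is Hoeffding's bound derandomized by conditional expectations.

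**Lemma 2 (Raghavan [18])** *Given a sample $R$, the tables of a family $\mathcal F$ of Boolean functions on $R$, and $0<\xi<1$, one can select in deterministic time $\mathrm{poly}(|R|,|\mathcal F|,1/\xi)$ a sample $P$ of size $O(\xi^{-2}\log(2|\mathcal F|))$ with $|P(g)-R(g)|\le\xi$ for all $g\in\mathcal F$.*

**Lemma 3** *The following can be constructed deterministically.*

(a) [2, 16] *A $\lambda$-biased sample in $\{0,1\}^n$, in time $\mathrm{poly}(n/\lambda)$.*

(b) [17] *In time $\mathrm{poly}(n,t)$, a family of $\mathrm{poly}(t)\log n$ maps $[n]\to[t^2]$ such that every set of at most $t$ elements is mapped injectively by some member.*

**Lemma 4 (Guruswami and Sudan [9])** *Given $N$ distinct points of $\mathbb F_q^2$, one can list, in deterministic time $\mathrm{poly}(N,q)$, all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell N}$ of the points.*

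## 4 Finding Positive Counterexamples

### 4.1 The Positive Counterexample Problem

**Definition 1** *An $(s,\epsilon)$-counterexample list for $h$ is a set $L\subseteq\{0,1\}^n$ with the following property. For every DNF $f$ with at most $s$ terms and $U(f\wedge\neg h)>\epsilon$, some $x\in L$ has $f(x)=1$ and $h(x)=0$.*

The list must be built without knowledge of $f$. Neither formula is assumed to be monotone.

**Theorem 5** *Fix $a\ge1$. Given $\epsilon$ and a DNF $h$ with at most $s$ terms, an $(s,\epsilon)$-counterexample list for $h$ of size $\mathrm{poly}(s)\,2^{O(\epsilon^{-1/a})}\log n$ can be computed deterministically in time $\mathrm{poly}(n,s)\,2^{O(\epsilon^{-1/a})}$.*

Until Section 4.5 we use the following parameters. Fix a constant $d\ge1$. Let $w$ be an integer that is sufficiently large in terms of $d$, and let the number of variables be $m\le2^w$. Put
$$\gamma=w^{-d},\qquad \delta=w^{-2d-3},\qquad \eta=\delta/w^2,\qquad k=\lfloor c\log w\rfloor,\qquad M=\lfloor w^{1/10}\rfloor .$$
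The size bound in Lemma 1 is then at most $w^{C_0c\log(2+(4d+10)/c)}$. The exponent tends to zero with $c$. We fix $0<c\le1/10$ small enough that Lemma 1 always gives at most $M$ terms.

### 4.2 A Small Sample for Narrow DNF

**Lemma 6** *A sample $P\subseteq\{0,1\}^m$ of size $w^{O(1)}$ that $\delta$-fools every $k$-DNF can be constructed in time $2^{O(w)}$.*

**Proof:** We first place every $k$-DNF between two functions with short descriptions. Let $g'$ be a $k$-DNF with at most $M$ terms, and let $J$ be its set of variables. Define $\mathrm{up}(g')$ as the disjunction of all terms $T$ on $J$ with $|T|\le k$ and $U(T\wedge\neg g')\le2^k\eta$. Applying Lemma 1 to $\mathrm{up}(g')$ gives
$$U(\mathrm{up}(g')\wedge\neg g')\le\eta+M2^k\eta\le\delta/4. \tag{1}$$

Now let $g$ be any $k$-DNF and let $g'$ be its subformula from Lemma 1. For a term $T$ of $g$, let $T_J$ be its part on $J$. Since $g'$ depends only on $J$,
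$$U(T_J\wedge\neg g')=2^{|T|-|T_J|}\,U(T\wedge\neg g')\le2^k\eta .$$
Thus $T_J$ is a term of $\mathrm{up}(g')$, and
$$g'\le g\le\mathrm{up}(g'). \tag{2}$$

Next we reduce the number of variables. Let $q$ be the least power of two with $q\ge8w^3/\delta$. Associate with the indices $i\in[m]$ distinct polynomials $p_i$ of degree less than $w$ with coefficients in $\{0,1\}$. For any fixed set of at most $2w$ indices and uniform $\alpha\in\mathbb F_q$,
$$\Pr_\alpha[\,i\mapsto p_i(\alpha)\text{ is not injective on the set}\,]\le\binom{2w}2\frac wq\le\frac\delta4. \tag{3}$$

Consider $q$ variables indexed by $\mathbb F_q$. Let $\mathcal F$ contain all $k$-DNF $g'$ with at most $M$ terms on these variables, together with the functions $\mathrm{up}(g')$. Then $|\mathcal F|\le2((2q+1)^k+1)^M=2^{o(w)}$, and each member depends on at most $kM$ variables.

Let $R$ be the standard $kM$-wise independent sample of size $q^{kM}=2^{o(w)}$, obtained by taking one bit of each value of a polynomial of degree less than $kM$. It gives every member of $\mathcal F$ its exact mean, and all the tables can be computed in time $2^{o(w)}$. Lemma 2 yields a sample $P_0\subseteq\{0,1\}^q$ of size $w^{O(1)}$ that $\delta/4$-fools every member of $\mathcal F$.

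For each $\alpha\in\mathbb F_q$ and $u\in P_0$, put into $P$ the point $x$ with $x_i=u_{p_i(\alpha)}$. If $i\mapsto p_i(\alpha)$ is injective on $J$, this substitution merely renames the variables of $g'$ and $\mathrm{up}(g')$, turning both into members of $\mathcal F$. By (3), $P$ therefore $\delta/2$-fools both. The lemma follows from (1) and (2). □

### 4.3 The Grid

Let $Q$ be any sample of size $w^{O(1)}$ that $\delta$-fools all $k$-DNF, such as $P$. We divide the variables into blocks and use an independent copy of $Q$ in each.

Let $K$ be a constant, and let $B$ be the least power of two with $B\ge Kw/k$. Then $B=O(w/\log w)$. For $\alpha\in\mathbb F_q$ and a polynomial $e$ of degree at most $k$ over $\mathbb F_q$, let $\pi(i)\in[B]$ be given by the first $\log B$ bits of $e(p_i(\alpha))$. This defines a list of $q^{k+2}$ partitions $\pi$, with blocks $S_j=\pi^{-1}(j)$.

Call a term *$\pi$-balanced* if it has width at most $2w$ and at most $k$ variables in each block. Suppose $|T|\le2w$. Unless the event in (3) occurs, the blocks of its variables are uniform and $(k+1)$-wise independent. For a large enough constant $K$ we therefore have
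$$\Pr_\pi[T\text{ is not }\pi\text{-balanced}]\le\frac\delta4+B\binom{2w}{k+1}B^{-k-1}\le\frac\delta4+w\Big(\frac6K\Big)^{k+1}\le\delta. \tag{4}$$
We write $f_\pi$ for the subformula of $\pi$-balanced terms of $f$.

Let $Y$ be a $2^{-3w}$-biased sample from Lemma 3(a). For each $\pi$ and $y\in Y$, define
$$G_{\pi,y}=\{(u_1|_{S_1},\dots,u_B|_{S_B})\oplus y\;:\;u_1,\dots,u_B\in Q\}.$$
The *grid* $G$ is the concatenation of these samples. Since $|Q|^B=2^{O(w)}$, it has size $2^{O(w)}$.

**Lemma 7** *Let $f$ be a DNF with at most $2^w$ terms.*

(a) *$|G_{\pi,y}(f_\pi)-U(f_\pi)|\le B\delta$ for all $\pi,y$.*

(b) *$\mathbf E_\pi\,U(f\wedge\neg f_\pi)\le2\delta$.*

(c) *$(G\oplus v)(f)\ge U(f)-\gamma$ for every $v\in\{0,1\}^m$.*

(d) *Given the formula $f$, one can compute $U(f)$ within $\gamma$ in time $2^{O(w)}$.*

**Proof:** For (a), replace the copies of $Q$ by the uniform distribution one block at a time. With the other blocks fixed, $f_\pi(x\oplus y)$ is a $k$-DNF in the current block. Each replacement thus changes the mean by at most $\delta$.

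For (b), the terms wider than $2w$ cover at most a $2^{-w}\le\delta$ fraction of the cube. At any other positive point, fix one satisfied term and apply (4).

By (a) and (b), the number $\mathbf E_{\pi,y}\,G_{\pi,y}(f_\pi)$ is within $(B+2)\delta\le\gamma$ of $U(f)$. It can be computed from the formula, which proves (d). It is at most $G(f)$, which proves (c) for $v=0$. For general $v$, apply this to the DNF $f(x\oplus v)$. □

Part (c) is one-sided because we have no control over the unbalanced terms on the grid. For a formula that we know, a suitable translation provides the other side.

### 4.4 Choosing a Translate

We need the depth-two case of the switching lemma for a pseudorandom set of free variables. The proof adapts an argument of Kelley [12].

**Lemma 8** *Let $g$ be a $W$-DNF, and let $pW\le1$. Let $S$ be a random set of variables with $\Pr[I\subseteq S]\le p^{|I|}+\lambda$ for every set $I$. Assign the variables outside $S$ uniformly. The restricted function is a constant or a literal, except with probability at most*
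$$12(pW)^2+4(W+1)2^W\lambda .$$

**Proof:** Order the terms, and let $T(x)$ be the first term satisfied by $x$. Sums below that refer to a nonexistent term are empty.

Call a term *live* if the assignment satisfies its literals outside $S$. If no term is live, the restriction is $0$. Otherwise let $T_1$ be the first live term, and put $I_1=\mathrm{var}(T_1)\cap S$. If $I_1=\emptyset$, the restriction is $1$. Two cases remain.

*Case 1: $|I_1|\ge2$.* A uniform completion $x$ of the assignment has $T(x)=T_1$ with probability $2^{-|I_1|}$. Also, $2^{|I_1|}$ is at most four times the number of subsets of $I_1$ of size at least two. Overall, $x$ is uniform and independent of $S$. So this case has probability at most
$$4\,\mathbf E_x\sum_{I\subseteq\mathrm{var}(T(x)),\ |I|\ge2}\Pr[I\subseteq S]\le4(pW)^2+4\cdot2^W\lambda .$$

*Case 2: $I_1=\{i\}$.* Let $z$ be the literal of $T_1$ on variable $i$. Let $T_2$ be the first live term that does not contain $z$. If there is none, the restriction is $z$. Otherwise put $I_2=(\mathrm{var}(T_2)\cap S)\setminus\{i\}$. If $I_2=\emptyset$, the restriction is $1$.

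Suppose that $I_2\neq\emptyset$, and write $x^i$ for $x$ with bit $i$ flipped. With probability $2^{-1-|I_2|}$, a uniform completion $x$ satisfies $z$ while $x^i$ satisfies $T_2$. In that event $T(x)=T_1$ and $T(x^i)=T_2$. Since $2^{1+|I_2|}\le4(2^{|I_2|}-1)$, this situation has probability at most
$$4\,\mathbf E_x\sum_{i\in\mathrm{var}(T(x))}\ \sum_{\emptyset\ne I\subseteq\mathrm{var}(T(x^i))\setminus\{i\}}\Pr[I\cup\{i\}\subseteq S]\le4W(2p^2W+2^W\lambda).$$
Here we used $(1+p)^W-1\le2pW$. Adding the two bounds proves the lemma. □

**Lemma 9** *Given a $2w$-DNF $g$ with at most $2^w$ terms, one can compute in time $2^{O(w)}$ a vector $v$ with $(G\oplus v)(g)\le U(g)+\gamma$.*

**Proof:** For a partial assignment $\rho$ to $v$, let $\Psi(\rho)$ be the mean of $(G\oplus v)(g)$ over all completions of $\rho$. The empty assignment has $\Psi=U(g)$.

Choose a power of two $p$ with $\gamma/(1000w^3)<p\le\gamma/(500w^3)$, and put $\zeta=\gamma p/(12w)$. The value $\Psi(\rho)$ is an average of $|G|$ acceptance probabilities of known DNF, each with at most $2^w$ terms. Since $1/\zeta=w^{O(1)}$, Lemma 7(d) with a larger constant in place of $d$ estimates $\Psi(\rho)$ within $\zeta$ in time $2^{O(w)}$.

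When $t$ variables are unassigned, define a list $\mathcal S$ of subsets of them as follows. Take a $\lambda$-biased sample on $t\log(1/p)$ bits, with $\lambda=2^{-3w}$. Give each variable $\log(1/p)$ of these bits, and include the variable when all its bits are zero. Then $|\mathcal S|=2^{O(w)}$, and for every set $I$,
$$\big|\Pr_{S\in\mathcal S}[I\subseteq S]-p^{|I|}\big|\le\lambda.$$
The algorithm is shown in Figure 1.

> **Input:** A $2w$-DNF $g$ with at most $2^w$ terms
> **Output:** A vector $v$ with $(G\oplus v)(g)\le U(g)+\gamma$
>
> 1. Let $\rho$ be the empty assignment.
> 2. While $t\ge16/p$ variables are unassigned, consider every $S\in\mathcal S$ with $|S|\ge pt/2$ and every bit $b$. Estimate $\Psi$ after setting all of $S$ to $b$, and keep the extension with the least estimate.
> 3. Set each remaining variable in turn to the value with the smaller estimate.
> 4. Return $\rho$.
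>
> Figure 1: Choosing a translate.

Consider one round of step 2. For a set $S$, let $\beta(S)$ be the failure probability in Lemma 8 for the formula $v\mapsto g(x\oplus v)$ restricted by $\rho$, averaged over $x\in G$. The mean of a constant or a literal equals the average of its values at the all-zero and all-one points. Hence
$$\tfrac12\Psi(\rho,S\leftarrow0)+\tfrac12\Psi(\rho,S\leftarrow1)\le\Psi(\rho)+\beta(S).$$

Lemma 8 with $W=2w$ gives $\mathbf E_S\,\beta(S)\le52p^2w^2$. Moreover,
$$\mathbf E_S(|S|-pt)^2\le pt+3t^2\lambda\le2pt,$$
so $|S|\ge pt/2$ with probability at least $1-8/(pt)\ge1/2$. Some set considered in the round therefore has $\beta(S)\le104p^2w^2$. The round increases $\Psi$ by at most $104p^2w^2+2\zeta$.

Each round of step 2 multiplies $t$ by at most $1-p/2$, so there are at most $2w/p$ such rounds. Step 3 has at most $16/p$ rounds, each increasing $\Psi$ by at most $2\zeta$. The total increase is at most $208pw^3+6w\zeta/p\le\gamma$. There are $w^{O(1)}$ rounds, each taking time $2^{O(w)}$. □

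### 4.5 Producing the List

**Proof of Theorem 5:** Take $d=a$. Let $w$ be the least sufficiently large integer with $w\ge4\log s$ and $w\ge(4/\epsilon)^{1/a}$. Then $2^{-w}\le\gamma\le\epsilon/4$, and $2^{O(w)}=\mathrm{poly}(s)2^{O(\epsilon^{-1/a})}$.

Form $h^+\ge h$ by shortening each term wider than $2w$ to $2w$ of its literals. Let $V$ be the set of variables of $h^+$, and put $t=2ws\ge|V|$. We work on the variable set $V\sqcup[t^2]$, which has size $m\le t+t^2\le2^w$. Construct the grid on these variables, and use Lemma 9 to find $v$ with
$$(G\oplus v)(h^+)\le U(h^+)+\gamma. \tag{5}$$

For each map $\phi$ from Lemma 3(b) and each $z\in G\oplus v$, put into $L$ the point $x$ defined by
$$x_i=z_i\quad(i\in V),\qquad x_i=z_{\phi(i)}\quad(i\notin V). \tag{6}$$
The size and running time are as claimed.

Now let $f$ have at most $s$ terms, with $U(f\wedge\neg h)>\epsilon$. Let $f^-$ consist of its terms of width at most $2w$. Then
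$$U(f^-\wedge\neg h^+)>\epsilon-2s\,2^{-2w}\ge2\gamma .$$
Some $\phi$ is injective on the at most $t$ variables of $f^-$. For this $\phi$, substitution (6) only renames the variables of $f^-\vee h^+$, and it leaves $h^+$ unchanged. The resulting DNF $g$ has at most $2s\le2^w$ terms, and $U(g)>U(h^+)+2\gamma$. By Lemma 7(c) and (5),
$$(G\oplus v)(g)>U(h^+)+\gamma\ge(G\oplus v)(h^+).$$
So some $z\in G\oplus v$ has $g(z)=1$ and $h^+(z)=0$. The corresponding $x\in L$ has $f(x)=1$ and $h(x)=0$. □

## 5 Learning Monotone DNF

The algorithm of Valiant [22], in Angluin's formulation [3], needs only positive counterexamples. Theorem 5 supplies them.

> **Input:** $n,s,\epsilon$ and $MEM(f)$, where $f$ is a monotone DNF with at most $s$ terms
> **Output:** A subformula of $f$ with error at most $\epsilon$
>
> 1. Let $h$ be the empty disjunction.
> 2. Compute an $(s,\epsilon)$-counterexample list $L$ for $h$, and query its points.
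> 3. If no $x\in L$ has $f(x)=1$ and $h(x)=0$, return $h$.
> 4. Take such an $x$ and find a minimal $x'\le x$ with $f(x')=1$.
> 5. Add to $h$ the conjunction of the variables that equal one in $x'$, and go to step 2.
>
> Figure 2: The deterministic learner for monotone DNF.

**Theorem 10** *Fix $a\ge1$. Let $f$ be a monotone DNF with at most $s$ terms and $r$ relevant variables. The algorithm of Figure 2 deterministically returns a subformula $h$ of $f$ with error at most $\epsilon$ under the uniform distribution. It runs in time $\mathrm{poly}(n,s)2^{O(\epsilon^{-1/a})}$, and the number of membership queries is at most*
$$\big(\mathrm{poly}(s)\,2^{O(\epsilon^{-1/a})}+O(sr)\big)\log n .$$
*In particular, the time is polynomial for $\epsilon\ge(\log ns)^{-a}$, and the number of queries is $\mathrm{poly}(r,s)\log n$ for $\epsilon\ge(\log 2s)^{-a}$.*

**Proof:** The point $x'$ satisfies some term of $f$. By minimality, the variables of that term are exactly the ones of $x'$. Step 5 therefore adds a term of $f$. The term is new, since $x$ satisfies it and $h(x)=0$. Hence step 2 is executed at most $s+1$ times. At termination $U(f\wedge\neg h)\le\epsilon$ by Definition 1, and $h\le f$ throughout.

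To implement step 4, identify points with their sets of ones. Keep a set $C$, initially empty, and a list $Z$, initially the ones of $x$, with $f(C\cup Z)=1$. Use binary search to replace $Z$ by its shortest prefix that preserves this property. If $Z$ is then empty, stop. Otherwise move its last element to $C$ and repeat.

Each moved element was necessary when it was moved. By monotonicity it remains necessary as $C\cup Z$ shrinks. The final $C$ is therefore minimal, so $|C|\le r$, and the search takes $O((r+1)\log n)$ queries. The bounds now follow from Theorem 5. □

## 6 Learning from a Fixed Set of Queries

Without monotonicity, a positive point need not reveal a term. In this section we instead extend the values of $f$ from the grid to the whole cube. We use the parameters of Section 4.1 with $m=n$, and put $\theta=\delta/w^2$.

### 6.1 The Weak Parity Problem on the Sample

We first choose $Q$ so that heavy low-degree Fourier coefficients can be found deterministically on it. The construction combines BCH codes with the powering sample of [2], decoded as in [10].

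**Lemma 11** *In time $2^{O(w)}$ one can construct a sample $Q$ of size $w^{O(1)}$ that $\delta$-fools every $k$-DNF and has the following property. Given any $g:Q\to[-1,1]$, one can produce in time $2^{O(w)}$ a list of $w^{O(1)}$ sets that includes every $A$ with $|A|\le k$ and $|Q(g\chi_A)|\ge\theta$.*

**Proof:** Choose distinct nonzero $b_1,\dots,b_n\in\mathbb F_{2^{w+1}}$. Let $v_i=(b_i,b_i^3,\dots,b_i^{2k-1})$, viewed as a vector of $\ell=k(w+1)$ bits. BCH decoding [23] recovers any set $A$ of size at most $k$ from $v_A=\sum_{i\in A}v_i$.

Regard each such vector as the coefficients of a polynomial of degree less than $\ell$. Let $q'$ be the least power of two exceeding $16\ell/\theta^4$. For each $\alpha,\beta\in\mathbb F_{q'}$, put into a sample $X$ the point $x$ with $x_i=\mathrm{Tr}(\beta v_i(\alpha))$. At this point,
$$\chi_A(x)=(-1)^{\mathrm{Tr}(\beta v_A(\alpha))}.$$
Set $Q=P\oplus X$. Translates of $k$-DNF are $k$-DNF, so $Q$ $\delta$-fools them.

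If $|Q(g\chi_A)|\ge\theta$, the same inequality holds on $X\oplus u$ for some $u\in P$. We try every $u$, regarding $g$ as a function of $(\alpha,\beta)$. For each $\alpha$, record all pairs $(\alpha,z)$ with
$$\big|\mathbf E_\beta\, g(\alpha,\beta)(-1)^{\mathrm{Tr}(\beta z)}\big|\ge\theta/2 .$$
By Parseval's identity, the number of recorded pairs is $N\le4q'/\theta^2$. For the right $u$, the graph of $v_A$ contains at least $\theta q'/2>\sqrt{\ell N}$ of them. Lemma 4 then lists $v_A$ in time $w^{O(1)}$, and BCH decoding recovers $A$. □

From now on the grid is built from this $Q$.

### 6.2 Predicting One Block

**Lemma 12** *Given a block $S$ and a subset $N\subseteq Q$, one can compute in time $2^{O(w)}$ a $k$-DNF $\mathrm{Cov}_S(N)$ on $S$ with the following properties.*

(a) *$\mathrm{Cov}_S(N)\ge g$ for every $k$-DNF $g$ on $S$ that vanishes on $N$.*

(b) *$U(\mathrm{Cov}_S(N))\le1-Q(1_N)+3\delta$.*

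**Proof:** Search recursively from the empty term. At a term $D$, if $Q(1_ND)\le\delta/w$, output $D$ and end that branch. Otherwise apply Lemma 11 to the function $1_ND$. For each listed nonempty $A\subseteq S\setminus\mathrm{var}(D)$ with $|A|+|D|\le k$, recurse on all $2^{|A|}$ extensions of $D$ to $A$. The search has depth at most $k$ and branching $w^{O(1)}$, so it visits $2^{O(\log^2w)}$ terms. Let $\mathrm{Cov}_S(N)$ be the disjunction of the outputs.

For (a), let $T$ be a term of $g$. Suppose the search reaches a subterm $D$ of $T$ and does not output it. Expanding the remaining literals of $T$ gives
$$0=2^{|T|-|D|}\,Q(1_NT)=Q(1_ND)+\sum_{\emptyset\ne A\subseteq\mathrm{var}(T)\setminus\mathrm{var}(D)}\pm\, Q(1_ND\chi_A).$$
Some summand has magnitude at least $2^{-k}\delta/w\ge\theta$. So the search reaches a strictly longer subterm of $T$. It must eventually output a subterm of $T$, which proves (a).

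For (b), take the subformula $g'$ of $\mathrm{Cov}_S(N)$ given by Lemma 1. It has at most $M$ terms, so
$$U(\mathrm{Cov}_S(N))\le U(g')+\eta\le Q(g')+2\delta\le1-Q(1_N)+M\delta/w+2\delta .$$
Since $M\le w$, this proves (b). □

### 6.3 Predicting the Whole Cube

Define the *excess* of $f$ to be $\mathrm{ex}(f)=G(f)-U(f)$.

**Lemma 13** *Let $f$ be any DNF with at most $2^w$ terms. Its values on $G$ determine a hypothesis $h$, computable in time $2^{O(w)}$, with error at most $2\,\mathrm{ex}(f)+2\gamma$.*

**Proof:** Fix $\pi$ and $y$. By translating $f$, and translating the hypothesis back afterward, we may assume $y=0$. For $0\le j\le B$ we define a function $F_j(x_1,\dots,x_j,u_{j+1},\dots,u_B)$. Here $x_i$ is an arbitrary assignment to $S_i$, and $u_i\in Q$. Let $F_0$ be the table of $f$ on $G_{\pi,y}$. For $j\ge1$, set
$$N=\{u\in Q:F_{j-1}(x_1,\dots,x_{j-1},u,u_{j+1},\dots,u_B)=0\},$$
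$$F_j(x_1,\dots,x_j,u_{j+1},\dots,u_B)=\mathrm{Cov}_{S_j}(N)(x_j).$$
Let $h_{\pi,y}=F_B$. Evaluating it takes at most $2|Q|^B=2^{O(w)}$ calls to Lemma 12.

We claim that $F_j\ge f_\pi$ on the domain of $F_j$. This holds for $j=0$. For the inductive step, fix all blocks other than $S_j$. Then $f_\pi$ becomes a $k$-DNF that vanishes on $N$, and Lemma 12(a) applies.

Lemma 12(b) gives $\mathbf E F_j\le\mathbf E F_{j-1}+3\delta$, where each mean is over the function's own domain. Thus
$$h_{\pi,y}\ge f_\pi\qquad\text{and}\qquad U(h_{\pi,y})\le G_{\pi,y}(f)+3B\delta .$$

The error of $h_{\pi,y}$ equals $U(h_{\pi,y})-U(f)+2U(f\wedge\neg h_{\pi,y})$. By Lemma 7(b), its average over $\pi$ and $y$ is at most
$$\mathrm{ex}(f)+(3B+4)\delta\le\mathrm{ex}(f)+\gamma .$$
Let $h$ be the majority vote of the $h_{\pi,y}$. Wherever $h$ errs, at least half of the voters err. Its error is therefore at most twice their average error. □

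### 6.4 Classes with Small Excess

**Theorem 14** *Fix $a\ge1$. There is a deterministic learner whose membership queries depend only on $n,s,\epsilon$ and whose running time is $\mathrm{poly}(n,s)2^{O(\epsilon^{-1/a})}$. It has error at most $\epsilon$ under the uniform distribution on every DNF $f$ with at most $s$ terms that satisfies at least one of these conditions:*

(i) *$f$ also has a CNF with at most $s$ clauses;*

(ii) *$f$ has weight at most $(\log ns)^a$;*

(iii) *$f$ has read at most $(\log ns)^a$.*

*Moreover, for every DNF $f$ with at most $s$ terms, it has error at most $\epsilon$ on the target $x\mapsto f(x\oplus v)$ for all but an $\epsilon$ fraction of the vectors $v$.*

**Proof:** Take $d=2a$. Let $w$ be the least sufficiently large integer with $w\ge\log ns$ and $w\ge(8/\epsilon)^{1/a}$. Then $\gamma\le\epsilon^2/64$. The learner queries $G$ and returns the hypothesis of Lemma 13. For (i)–(iii) it suffices to prove $\mathrm{ex}(f)\le3\gamma$.

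In case (i), $\neg f$ is a DNF with at most $s$ terms. Lemma 7(c) applied to $\neg f$ gives $\mathrm{ex}(f)\le\gamma$.

For the other two cases, let $\omega$ be the total weight of the terms of width at most $2w$. Because $Y$ is $2^{-3w}$-biased, every term $T$ satisfies $\mathbf E_y\,G_{\pi,y}(T)\le2^{-|T|}+2^{-3w}$ for each $\pi$. Apply Lemma 7(a) to the balanced terms, and apply (4) and a union bound to the rest. This gives
$$\mathrm{ex}(f)\le B\delta+\delta\omega+2^w(2^{-2w}+2^{-3w}).$$
The right side is at most $3\gamma$ whenever $\omega\le w^{d+3}$, which covers case (ii).

In case (iii) we may therefore assume $\omega>w^{d+3}$. Each term of width at most $2w$ shares a variable with fewer than $2w^{a+1}$ other terms. Greedy coloring splits these terms into at most $2w^{a+1}+1$ classes, each consisting of variable-disjoint terms. Some class has weight at least $w$. Its terms are independent, so $U(f)\ge1-\exp(-w)$ and $\mathrm{ex}(f)\le\exp(-w)\le\gamma$.

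For the last assertion, let $Z(v)=(G\oplus v)(f)-U(f)$ be the excess of the translated target. It has mean zero over $v$, and $Z\ge-\gamma$ by Lemma 7(c). Markov's inequality applied to $Z+\gamma$ gives $\Pr_v[Z>\epsilon/4]\le4\gamma/\epsilon\le\epsilon$. For every other $v$, Lemma 13 bounds the error by $\epsilon/2+2\gamma\le\epsilon$. □

Condition (ii) holds in particular when no input satisfies more than $(\log ns)^a$ terms.

## 7 The Obstacle for Unrestricted DNF

We have not bounded the excess of an arbitrary DNF. The following standard observation shows what any deterministic learner for the full class must provide.

**Proposition 15** *Suppose a deterministic learner achieves error $\epsilon$ on all DNF with at most $s$ terms. Then its queries on the constant-one target include a satisfying assignment of every CNF $\varphi$ with at most $s$ clauses and $U(\varphi)>2\epsilon$.*

**Proof:** Suppose none of these queries satisfies $\varphi$. Then the learner receives the same answers on the targets $1$ and $\neg\varphi$, and returns the same hypothesis. That hypothesis is within $\epsilon$ of both targets, so $U(\varphi)\le2\epsilon$. □

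We know of no explicit polynomial-size set with this property, even for constant $\epsilon$. The learner of Theorem 10 does not need one, because monotonicity certifies each term that it adds.

## 8 Future Work

The main open question is whether the grid, or another explicit polynomial-size union of its translates, has small excess for every small DNF. The argument of Lemma 13 would then give a deterministic polynomial-time learner for unrestricted DNF.

Our dependence on $\epsilon$ comes from the exhaustive search in Lemma 6, which handles only width $O(\log w)$. Can monotone DNF be learned deterministically in time polynomial in $n$, $s$ and $1/\epsilon$?

Finally, our polynomial exponents are large. It would be interesting to learn monotone DNF deterministically with a number of queries nearly linear in $s$.

## References

[1] M. Ajtai and A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. *FOCS*, 1985.

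[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms* 3, 1992.

[3] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[4] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation* 123, 1995.

[5] N. H. Bshouty, J. C. Jackson and C. Tamon. More efficient PAC-learning of DNF with membership queries under the uniform distribution. *Journal of Computer and System Sciences* 68, 2004.

[6] A. De, O. Etesami, L. Trevisan and M. Tulsiani. Improved pseudorandom generators for depth 2 circuits. *RANDOM*, 2010.

[7] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[8] P. Gopalan, R. Meka and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity* 22, 2013.

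[9] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45, 1999.

[10] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

[11] J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences* 55, 1997.

[12] Z. Kelley. An improved derandomization of the switching lemma. *STOC*, 2021.

[13] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing* 22, 1993.

[14] S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. *STOC*, 2020. arXiv:1909.10658, Theorem 1.1.

[15] M. Luby and B. Veličković. On deterministic approximation of DNF. *Algorithmica* 16, 1996.

[16] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.

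[17] M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

[18] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37, 1988.

[19] R. A. Servedio and L.-Y. Tan. Deterministic search for CNF satisfying assignments in almost polynomial time. *FOCS*, 2017.

[20] R. A. Servedio and L.-Y. Tan. Pseudorandomness for read-$k$ DNF formulas. *SODA*, 2019.

[21] A. Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$. *CCC*, 2017.

[22] L. G. Valiant. A theory of the learnable. *Communications of the ACM* 27, 1984.

[23] J. H. van Lint. *Introduction to Coding Theory*. Springer-Verlag, 1982.
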